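# Compressing Monotone Deep Submodular Functions: Polynomial Size Costs a Factor Θ(log log n)

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a monotone deep submodular function (DSF) on $n$ elements, of arbitrary depth and width, can be approximated on all sets by a small monotone DSF. With one hidden layer, known sparsification theorems give a factor $1+\epsilon$ with nearly linearly many units. We show that no constant-factor analogue holds for deep networks. For every constant $\alpha$, some DSFs require $\exp(n^{c(\alpha)})$ units to be approximated within a factor $\alpha$, where $c(\alpha)>0$. The approximating network may have any depth, use any normalized non-decreasing concave activations, and share units freely. We also show that every monotone DSF is within a factor $O(\log\log n)$ of one with at most $n^7$ units and logarithmic depth. This factor is optimal up to a constant, even if quasi-polynomial size is allowed. The upper bound is an existence theorem, and both bounds are unconditional.

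## 1 Introduction

Let $V$ be a ground set of $n$ elements. A function $f:2^V\to\mathbb R_+$ is submodular if the gain $f(S\cup\{e\})-f(S)$ of an element $e\notin S$ can only shrink as $S$ grows. Deep submodular functions [1, 2] are a trainable family with this property. They are computed by networks with non-negative weights and concave activations, and they include coverage, facility location and feature-based functions. All DSFs in this paper are monotone: any final modular term is non-negative.

Bai, Noble and Bilmes [3] showed how to exploit the network when maximizing a DSF, by running gradient ascent on its concave extension. Each iteration is a pass through the network, so the cost of their method grows with the size of the network. The same is true of storing or evaluating the function. How large does the network need to be?

For one hidden layer the answer is known. Any sum of monotone submodular functions is within a factor $1+\epsilon$ of a reweighted sum of $\tilde O(n/\epsilon^2)$ of its terms [4, 5]. One might hope that every DSF likewise has a polynomial-size substitute, at least if a constant factor may be lost. We show that this is false, and we determine the order of the loss.

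1. **No constant factor is possible.** For every $\alpha$ there is $c>0$ such that, for large $n$, some DSF has no $\alpha$-approximation by a DSF with $\exp(n^c)$ units (Corollary 1).
2. **Polynomial size loses only $O(\log\log n)$.** For large $n$, every DSF has such an approximation with at most $n^7$ units and $\log_2 n+2$ layers (Theorem 1).
3. **The two bounds meet.** With $N\ge n$ units, the worst-case loss is $\Omega(\log(2+\log n/\log\log N))$ (Theorem 2). Hence it is $\Theta(\log\log n)$ for every budget from $n^7$ to $\exp(\exp((\log n)^{0.99}))$.

Our construction works on the unfolded network, and we do not claim that it runs in polynomial time. For budgets such as $\exp(n^c)$, we leave open whether Theorem 2 is tight.

### 1.1 Background and Related work

Bilmes and Bai [2] proved that each added layer strictly enlarges the family of DSFs. They also showed that DSFs contain laminar matroid ranks but not all submodular functions. These results concern exact representation.

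The closest work on approximate representation is on sparsifying sums. It includes coverage functions [6], decomposable submodular functions [7, 8], and nearly optimal bounds for symmetric [4], monotone [5] and general [9] summands. Applying these results layer by layer to a DSF of depth $D$ gives size $(nD/\epsilon)^{O(D)}$. The best earlier guarantee we know for polynomial size at arbitrary depth is the factor $O(\sqrt n\log n)$ of Goemans et al. [10], whose approximator is a one-unit DSF. The counting lower bounds of [11, 6, 12] apply to general submodular functions, and their hard instances are not known to be DSFs. Lower bounds for flow sparsifiers with auxiliary nodes [13] are related in spirit but concern a different model.

Several ingredients of our proofs have earlier sources. The upper bound uses a random thinning of a tree, guided by a flow, in the spirit of Lyons [14]. The hard instance is built on the memoryless distribution for ski rental [15]. Lemma 5 uses the multiscale martingale argument familiar from selective prediction [16]. Step 2 of Appendix E uses the conditioning argument of correlation rounding [17].

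## 2 Background and Problem Setup

### 2.1 Deep submodular functions

A DSF is computed by a finite acyclic network whose inputs are the indicators $\mathbf 1[e\in S]$. Each unit applies a non-decreasing concave function $\phi$ with $\phi(0)=0$ to a non-negative linear combination of inputs and earlier units. One unit is the output. The *size* is the number of units. This includes the layered monotone DSFs of [3].

### 2.2 Capacity forests

A *capacity forest* is a finite rooted forest whose nodes have capacities $c(v)>0$. A node is either a *leaf*, labelled by an element, or a *gate*, which may have no children. Put

$$f_v(S)=c(v)\,\mathbf 1[\text{label}(v)\in S]\ \text{ for a leaf},\qquad f_v(S)=\min\Big(c(v),\sum_{z\text{ child of }v}f_z(S)\Big)\ \text{ for a gate}.$$

The forest computes the sum $f$ of its root functions.

We write $u\preceq v$ if $u$ is at or below $v$. A *cut* for $S$ is a set of nodes such that every leaf with label in $S$ is at or below one of them. A node is *saturated* by $S$ if $f_v(S)=c(v)$. Let $C(S)$ be the set of topmost saturated nodes.

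**Lemma 1.**

1. *$f(S)$ is the minimum total capacity of a cut for $S$, and $C(S)$ attains it.*
2. *There is a flow $\psi$ of value $f(S)$. That is, $0\le\psi\le c$, the value of $\psi$ at a gate is the sum over its children, $\psi$ vanishes on leaves labelled outside $S$, and its root values sum to $f(S)$.*
3. *If $S\subseteq S'$, each node of $C(S)$ is at or below exactly one node of $C(S')$.*

*Proof.* The first two statements follow by induction from the leaves. At a gate, take the cheaper of the gate and its children's cuts, and scale down the children's flows if they exceed the capacity. The third holds because a node saturated by $S$ is saturated by $S'$. ∎

A forest has *at most $K$ types* if there are set functions $F_1,\dots,F_K$ such that each $f_v$ is a non-negative multiple of some $F_{\tau(v)}$. Scaling all capacities, deleting all leaves with a given label, and merging labels preserve this property.

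**Lemma 2.** *Every DSF is computed by a capacity forest. If a DSF $g$ has size $N$ and $n\ge3$, there is a forest $g'$ with at most $Nn^3$ types and $g/2\le g'\le g$.*

*Proof.* See Appendix A. ∎

### 2.3 DSF compression

We study the following problem.

**Problem 1.** Determine $\alpha(n,N)$, the infimum of all $\alpha$ such that every DSF $f$ on $n$ elements has a DSF $g$ of size at most $N$ with

$$f(S)/\alpha\le g(S)\le f(S)\qquad\text{for all }S\subseteq V.$$

Throughout, $n$ is at least a sufficiently large absolute constant.

**Theorem 1.** *$\alpha(n,n^7)=O(\log\log n)$. The approximating network needs at most $\log_2n+2$ layers, with truncation activations and a linear output.*

**Theorem 2.** *For all $N\ge n$,*
$$\alpha(n,N)=\Omega\Big(\log\Big(2+\frac{\log n}{\log\log N}\Big)\Big).$$

**Corollary 1.** *If $n^7\le N\le\exp(\exp((\log n)^{0.99}))$, then $\alpha(n,N)=\Theta(\log\log n)$. For every constant $\alpha$ there is $c>0$ such that $\alpha(n,\exp(n^c))>\alpha$ for all large $n$.*

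## 3 Compression to polynomial size

We first arrange a forest into logarithmically many levels and then sample small networks from it. Put $L=\lfloor\log_2n\rfloor$ and $\Lambda=6\ln(6(L+1))$.

### 3.1 Graded forests

**Lemma 3.** *Let $f$ be a DSF with $f\le1$. There is a forest $f'$ with $f\le f'\le4f$, whose gates have levels $\ell(v)\in\{0,\dots,L\}$, such that:*

1. *Levels never increase from a gate to a child gate.*
2. *The child gates of $v$ that have level $\ell(v)$ have total capacity at most $c(v)$.*
3. *The leaves below $v$ have total capacity at most $n\,c(v)$.*
4. *The roots are gates, of total capacity at most $4$.*

*Proof.* See Appendix B. ∎

Call a child a *side child* if it is a leaf or has lower level than its parent. The forest may still be very deep, but a path passes through at most $L+1$ side children.

### 3.2 Sampling a small network

**Algorithm 1: the random network $G_v$.**

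1. If $v$ is a leaf, return $G_v(S)=\mathbf 1[\text{label}(v)\in S]$.
2. Otherwise walk down from $v$. At $u$, move to each child gate $u'$ of the same level with probability $c(u')/c(u)$. Stop with the remaining probability.
3. For every visited $u$ and every side child $z$ of $u$, generate $\mathrm{Poisson}(2c(z)/c(u))$ independent copies of $G_z$.
4. Return $G_v=\min\big(1,\tfrac12\sum\text{copies}\big)$.

**Lemma 4.** *The network $G_v$ has at most $L+1$ layers and, in expectation, at most $2n^2$ leaves. For every $S$,*
$$\frac{f'_v(S)}{2\Lambda}\le c(v)\,\mathbb E\,G_v(S)\le f'_v(S).$$

*Proof.* See Appendix C. ∎

The load on a sampled gate has an exponential tail, and a path meets $O(\log n)$ gates. This is where the factor $\log\log n$ comes from.

*Proof of Theorem 1.* First suppose that $f\not\equiv0$ takes values in $\{0\}\cup[n^{-2},1]$. Apply Lemma 3, and let $c_0\le4$ be the total root capacity. Choose a root $v$ with probability $c(v)/c_0$, and set $G=c_0G_v$. Then $0\le G\le4$ and $f/(2\Lambda)\le\mathbb EG\le4f$.

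Average $O(\Lambda n^3)$ independent copies of $G$. By Chernoff's bound and a union bound over the $2^n$ sets, the average lies between $f/(4\Lambda)$ and $6f$ with probability at least $3/4$. By Markov's inequality, it has $O(\Lambda n^5)$ leaves with probability at least $3/4$. Fix an outcome with both properties. After deleting gates with no leaf below them, $O(L\Lambda n^5)$ units remain.

For general $f$, let $B_k=\{e:n^k\le f(\{e\})<n^{k+1}\}$. For each non-empty $B_k$, put
$$f^{(k)}(S)=\min\Big(n^{k+2},\,f\big(S\cap\textstyle\bigcup_{j\ge k}B_j\big)\Big).$$
Subadditivity gives $\sum_kf^{(k)}(S)\ge\sum_kf(S\cap B_k)\ge f(S)$. Let $k_0$ be the largest index with $S\cap B_{k_0}\neq\emptyset$; if there is none, all terms vanish. The terms with $k>k_0$ vanish, and the terms $k_0$ and $k_0-1$ are each at most $f(S)$. The rest sum to at most $2n^{k_0}\le2f(S)$. So $f\le\sum_kf^{(k)}\le4f$.

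Each of these at most $n$ terms falls under the first case after scaling. Summing their approximations and dividing by $24$ gives a factor $96\Lambda$ with $O(L\Lambda n^6)\le n^7$ units. ∎

## 4 Lower bound

A deep network can reveal random bits one at a time. A cut in such a network is a stopping rule that must act before it sees later bits. We show that a small network obeying the same upper bounds must reveal the relevant bits early. It then has a cheaper cut, and so it undervalues some set.

### 4.1 Combs

Order $\Sigma=\{0,1\}^r$ lexicographically. A *comb* consists of a center $x\in\Sigma$ and $r$ distinct *teeth* in $\Sigma\setminus\{x\}$. A tooth is *left* if it precedes $x$, and *right* otherwise. For $\Delta\subseteq\Sigma$, a comb is *$\Delta$-skewed* if its right teeth in $\Delta$ outnumber its left teeth in $\Delta$ by more than $\epsilon r$.

**Lemma 5.** *Let $0<\epsilon\le1$ and $r\ge4/\epsilon^2$. There is a list $\Omega$ of $8^r$ combs, each with at least $r/2$ right teeth, such that for every $\Delta$ at most a fraction $\sigma=3e^{-\epsilon^4r/72}$ of them are $\Delta$-skewed.*

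*Proof.* See Appendix D. ∎

Fix integers $q\ge4$ and $K\ge16$, and set
$$\delta=\frac{2^{-q-1}}{q+1},\quad B=\frac q{\delta^2},\quad\gamma=\frac\delta{2q},\quad\epsilon=\frac{\gamma^2}{18B},\quad k=\Big\lceil\frac{32B}{\epsilon^2}\Big\rceil,\quad t=k^2,\quad M=2t.$$
The quantities $B$, $1/\epsilon$ and $M$ are all $2^{O(q)}$. We may therefore choose $r=2^{O(q)}\ln\ln K$ so that $r\ge4/\epsilon^2$ and
$$(B/\epsilon)^3\,\sigma\,\big(1+\ln K+(r+1)M\big)\le\epsilon.\tag{1}$$

### 4.2 The basic network

A *coordinate* is a word over $\Sigma$ of length at most $q$. Coordinates are ordered in time by post-order: a word comes after all its proper extensions, and otherwise the order is lexicographic.

A *plan* $\pi$ consists of combs $\omega^i_m\in\Omega$ for stages $i\in[q]$ and $m\in[M]$. The comb $\omega^i_1$ is the *special* comb of stage $i$. Let $J_q$ be the empty word, and obtain $J_{i-1}$ by appending the center of $\omega_1^i$ to $J_i$. We identify a tooth $y$ of a stage-$i$ comb with the coordinate $J_iy$.

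For $0\le j\le q$, let $T_j=T_j(\pi)$ consist of all teeth of stages at most $j$, together with the left teeth of the special combs of later stages. Three facts follow from the ordering:

- $T_0\subseteq T_j$.
- Every coordinate of $T_j$ precedes $J_j$.
- Every right tooth of $\omega^j_1$ lies strictly between $J_{j-1}$ and $J_j$.

The ground set $V_0$ consists of the triples $e=(\pi,j,a)$ with $a\in\{0,1\}^{T_j(\pi)}$. Thus $|V_0|\le2^{5rqM}$. Put $\lambda_j=1/2$ for $j<q$, and $\lambda_q=1$.

For $z\in[0,1]^{V_0}$ and a bit string $b$ assigning all coordinates up to and including a coordinate $J$, define
$$H_b(z)=\min\Big(1,\ \sum_{(\pi,j,a):\ J_j(\pi)=J,\ a=b|_{T_j}}\lambda_jz_{(\pi,j,a)}\ +\ \frac{H_{b0}(z)+H_{b1}(z)}2\Big).$$
The last term is omitted at the final coordinate. For the empty string the sum is omitted, and we call the resulting function $H$. This is a DSF network.

For a set $Z$ of coordinates and $\zeta\in\{0,1\}^Z$, let
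$$A_{Z,\zeta}=\{(\pi,j,a):Z\subseteq T_j(\pi),\ a|_Z=\zeta\}.$$
A *test* consists of a plan $\pi$, a right tooth $s_i$ of each special comb, and a vector $d\in\{0,1\}^q$. Its *test set* is
$$\{(\pi,j,a):0\le j\le q,\ a(s_i)=d_i\text{ for all }i\le j\}.$$

**Lemma 6.**

1. *If $z$ is supported on $e=(\pi,j,a)$, then $H(z)=\lambda_j2^{-|T_j|}z_e$.*
2. *$H(\mathbf 1_{A_{Z,\zeta}})\le2^{-|Z|}$.*
3. *$H(\mathbf 1_S)=1$ for every test set $S$.*

*Proof.* The element $e$ enters at a fraction $2^{-|T_j|}$ of the strings ending at $J_j$, which gives the first statement.

All elements of $A_{Z,\zeta}$ enter after the last coordinate of $Z$. At that coordinate $H_b\le1$, and $H_b=0$ unless $b|_Z=\zeta$. Earlier units only average. This gives the second statement, which is trivial for empty $Z$.

For the third, we claim that $H_b=1$ whenever $b$ ends at $J_j$ and $b(s_i)=d_i$ for all $i\le j$. This is clear for $j=q$. For $j<q$, the entering element contributes $1/2$. Half of the extensions of $b$ to $J_{j+1}$ have value $1$ by induction. Since each unit is at least the average of its children, they contribute another $1/2$. The case $j=0$ gives $H=1$. ∎

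### 4.3 Small networks can look ahead

In this subsection, $g$ is a forest on $V_0$ with at most $K$ types. We assume that, for some $\beta\in[4/q,1]$,
$$\sum_\zeta g(A_{Z,\zeta})\le1\ \text{ for all }Z,\qquad g(\{(\pi,j,a)\})\le\beta\lambda_j2^{-|T_j|}\ \text{ for all elements}.\tag{2}$$

An *atom* of $\pi$ is a triple $(j,a,v)$ with $v\in C(\{(\pi,j,a)\})$. It is located at $v$ and has weight $c(v)$. The atoms with index $j$ weigh at most $\beta\lambda_j$, so all atoms of $\pi$ weigh at most $q$.

A node $u$ is *heavy* for $\pi$ if the atoms at or below it weigh more than $(q/\delta)c(u)$. The topmost heavy nodes have total capacity at most $\delta$. An atom is *live* if it is not at or below a heavy node. The live atoms at or below any node $u$ weigh at most $(q/\delta)c(u)$.

For an atom $(j,a,v)$ and $Z\subseteq T_j$, let $\langle Z\rangle$ be the node of $C(A_{Z,a|_Z})$ at or above $v$. If $Z\subseteq Z'$, Lemma 1 gives $\langle Z'\rangle\preceq\langle Z\rangle$. In that case $\langle Z\rangle$ is determined by $\langle Z'\rangle$, $Z$ and $a|_Z$.

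The next lemma is the main step.

**Lemma 7.** *For each $i\in[q]$ there is a rule that predicts a bit from $(\pi,\,s_i,\,a|_{T_0},\,\langle T_0\rangle)$ and has the following property. Choose $\pi$ uniformly, and choose $s_i$ uniformly among the right teeth of $\omega^i_1$. Then the expected weight of the live atoms with $j\ge i$ whose prediction differs from $a(s_i)$ is at most $\delta$.*

*Proof.* See Appendix E. ∎

**Proposition 1.** *Some test set $S$ has $g(S)\le\beta-2^{-q-1}$.*

*Proof.* Choose $\pi$, then the $s_i$, then $d$, all uniformly. Lemma 7 assigns a vector of $q$ predicted bits to each pair $(\zeta,w)$ with $w\in C(A_{T_0,\zeta})$. This vector does not depend on $d$. Each atom inherits the vector of its pair $(a|_{T_0},\langle T_0\rangle)$.

Select the following nodes.

1. The topmost heavy nodes. They cost at most $\delta$.
2. The node $w$ of each pair whose predicted vector equals $d$. By (2), the expected cost is at most $2^{-q}$.
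3. The live atoms $(j,a,v)$ with a wrong prediction for some $i\le j$. The expected cost is at most $q\delta$.
4. The other live atoms whose predicted vector agrees with $d$ in the first $j$ places but is not $d$. Each is selected with probability $2^{-j}-2^{-q}$.

Every atom of an element of $S$ is at or below a selected node, so the selected nodes form a cut for $S$. Therefore
$$\mathbb E\,g(S)\le(q+1)\delta+2^{-q}+\frac\beta2\sum_{j=0}^{q-1}(2^{-j}-2^{-q})\le2^{-q-1}+2^{-q}+\beta-\beta q2^{-q-1}.$$
Since $\beta q\ge4$, this is at most $\beta-2^{-q-1}$. ∎

### 4.4 Amplifying the gap

*Proof of Theorem 2.* Let $f_0$ be the DSF on a single element that gives it value $1$. Define DSFs $f_l$ on $V_0^l$ by
$$f_{l+1}(S)=H\big((f_l(S_e))_{e\in V_0}\big),\qquad S_e=\{u:(e,u)\in S\}.$$
Put $\beta_l=\max(4/q,\,1-l2^{-q-1})$. We claim that every forest $g\le f_l$ with at most $K$ types has a set $S$ with $f_l(S)=1$ and $g(S)\le\beta_l$.

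The case $l=0$ is clear. Let $g\le f_{l+1}$, and fix $e=(\pi,j,a)$. By Lemma 6, the restriction of $g$ to $\{e\}\times V_0^l$ is at most $\lambda_j2^{-|T_j|}f_l$. Induction gives a set $U_e$ with $f_l(U_e)=1$ and $g(\{e\}\times U_e)\le\beta_l\lambda_j2^{-|T_j|}$. Define
$$\tilde g(A)=g\Big(\bigcup_{e\in A}\{e\}\times U_e\Big),\qquad A\subseteq V_0.$$
This is a forest with at most $K$ types. The value of $f_{l+1}$ on the displayed union is $H(\mathbf 1_A)$. Hence $\tilde g(A)\le H(\mathbf 1_A)$, and $\tilde g$ satisfies (2) with $\beta=\beta_l$. Proposition 1 and Lemma 6 complete the induction.

Take $l=2^{q+1}$, so that $\beta_l=4/q$. For an absolute constant $C$, the ground set satisfies $\log|V_0^l|\le2^{Cq}\ln\ln K$.

Given $n$ and $N\ge n$, put $K=Nn^3$. Let $q$ be the largest integer with $2^{Cq}\ln\ln K\le\log n$. If $q<4$, the theorem follows from $\alpha(n,N)\ge1$. Otherwise, pad $f_l$ to $n$ elements with elements of no value. If a DSF of size $N$ approximates it within a factor $\alpha$, Lemma 2 and the claim give $1/(2\alpha)\le4/q$. So $\alpha\ge q/8$, and the theorem follows because $\ln\ln K=O(\log\log N)$. ∎

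## A Proof of Lemma 2

Let $h_u$ be the input of unit $u$. On the finitely many values of $h_u$, piecewise linear interpolation gives
$$\phi_u(h_u)=\sum_\theta\kappa_\theta\min(\theta,h_u).$$
Here $\kappa_\theta\ge0$, and $\theta$ ranges over the positive values of $h_u$. Unfold the network and push all coefficients down to the leaves. The result is a capacity forest in which each gate computes a multiple of some $\min(\theta,h_u)$.

Now round every $\theta$ down to a power of two before unfolding. The forest keeps its shape, and each capacity falls by a factor of at most $2$. Lemma 1 gives $g/2\le g'\le g$.

Each $h_u$ is monotone and subadditive, so its positive values lie in $\bigcup_e[h_u(\{e\}),\,n\,h_u(\{e\})]$. A unit therefore has at most $n(\log_2n+2)$ rounded thresholds. Gates with the same unit and rounded threshold compute proportional functions. Adding $n$ types for the leaves gives at most $Nn^3$ types. ∎

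## B Proof of Lemma 3

Represent $f$ by a forest, and place it under a new root of capacity $1$.

For each element $e$ and each gate $v\in C(\{e\})$, replace the $e$-leaves below $v$ by one $e$-leaf of capacity $c(v)$ attached to $v$. This preserves $f_v$, since every set containing $e$ saturates $v$ both before and after. Now the $e$-leaves below any gate $u$ have total capacity $f_u(\{e\})\le c(u)$.

Let $W(u)$ be the total capacity of the leaves at or below $u$. Then $W(u)\le n\,c(u)$. Delete nodes with $W(u)=0$, and replace $c(u)$ by $\min(c(u),W(u))$. Neither operation changes $f$. Then raise each capacity by a factor less than $2$ so that
$$W(u)=2^{\ell(u)}c(u),\qquad\ell(u)\in\{0,\dots,L\}.$$
Leaves have level $0$. The resulting tree $\mathcal T$ computes a function between $f$ and $2f$.

Reattach every node to its nearest proper ancestor in $\mathcal T$ whose level is at least its own. If there is none, make it a root. Call this forest $f'$. Every new ancestor was an old ancestor, so every new cut is an old cut, and $f'\ge f$.

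For the reverse inequality, fix $v$. Let $D(v)$ consist of $v$ and those descendants in $\mathcal T$ whose level strictly exceeds all earlier levels on the path from $v$. For a leaf $z\preceq v$ in $\mathcal T$, take the topmost node of maximum level on the path from $v$ to $z$. It belongs to $D(v)$ and remains at or above $z$ in $f'$.

Members of $D(v)$ with equal level are incomparable in $\mathcal T$. So $D(v)$ has capacity at most
$$\sum_{\ell\ge\ell(v)}2^{-\ell}W(v)\le2c(v).$$
Replacing each node $v$ of a cut by $D(v)$ proves $f'\le4f$.

Properties 1 and 3 hold by construction. The new children of $v$ with level $\ell(v)$ are incomparable in $\mathcal T$, so their values of $W$ sum to at most $W(v)$. This gives property 2. The new roots form $D(\text{root})$, and leaves keep their parents, which gives property 4. ∎

## C Proof of Lemma 4

**Size.** The walk from $v$ visits a same-level descendant $u$ with probability $c(u)/c(v)$. A side child $z$ of $u$ is therefore copied $2c(z)/c(v)$ times in expectation. Levels decrease in the recursion, so there are at most $L+1$ layers. A leaf $z$ appears at most $2^{L+1}c(z)/c(v)$ times in expectation. By property 3, these numbers sum to at most $2n^2$.

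**Upper bound.** If the first step of the walk is to $u'$, the rest of the experiment generates $G_{u'}$. Thus $G_v$ is at most half the sum of the copies generated at $v$ itself, plus $G_{u'}$ if the walk moves. Also $G_v\le1$. By induction,
$$c(v)\,\mathbb EG_v\le\min\Big(c(v),\sum_{z\text{ child of }v}f'_z\Big)=f'_v.$$

**Lower bound.** Fix $S$. Let $\psi$ be a maximum flow for $S$ in the subtree of the given node, and put $y_u=\psi(u)/c(u)\le1$. Let $Y_u$ be the value of the sampled network when truncations are removed and each leaf $z$ has value $y_z$. Flow conservation gives $\mathbb EY_u=y_u$. We claim that
$$\mathbb Ee^{Y_u/6}\le1+y_u/2.\tag{3}$$

This holds at leaves. For $x\ge0$ we have $e^{x/2}-1\le x/4+(e^x-1)/4$. Hence (3) at $z$ implies $\mathbb Ee^{Y_z/12}-1\le y_z/6$.

At a gate $u$, write $y_u=s+s'$, where $s$ comes from side children and $s'$ from same-level child gates. By the Poisson generating function, the copies generated at $u$ contribute a factor at most $e^{s/3}$ to the left side of (3). The independent continuation of the walk contributes a factor at most $1+s'/2$. Finally,
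$$\ln\frac{1+y_u/2}{1+s'/2}\ge\frac{s/2}{1+y_u/2}\ge\frac s3.$$
This proves (3).

Since $(Y-\Lambda)_+\le6e^{-\Lambda/6}(e^{Y/6}-1)$, we obtain $\mathbb E(Y_u-\Lambda)_+\le3e^{-\Lambda/6}y_u$.

Let $D_u=(Y_u-\Lambda G_u(S))_+$, which vanishes at leaves. At a gate, considering whether or not the truncation is active gives
$$D_u\le(Y_u-\Lambda)_++\tfrac12\sum_{\text{copies}}D_z.$$
Induction on the level, with flow conservation, yields
$$\mathbb ED_u\le3(\ell(u)+1)e^{-\Lambda/6}y_u\le y_u/2.$$
Therefore $\Lambda\,\mathbb EG_v(S)\ge y_v/2$. ∎

## D Proof of Lemma 5

Choose $x$ uniformly. Let the tooth $y_l$ agree with $x$ before position $l$, differ at position $l$, and have fresh uniform bits afterwards. It is a right tooth exactly when $x_l=0$.

Fix $\Delta$, and let $\rho_l$ be its density among the strings with prefix $x_1\cdots x_l$. Condition on the first $l-1$ bits and teeth. Then $\rho_l=\rho_{l-1}\pm h$ with equal probabilities, where the plus sign corresponds to $x_l=1$. The conditional mean of $(-1)^{x_l}\mathbf 1[y_l\in\Delta]$ is $h$. Hence
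$$\xi_l=(-1)^{x_l}\mathbf 1[y_l\in\Delta]-\frac\epsilon4-\frac{\rho_l^2-\rho_{l-1}^2}\epsilon$$
has conditional mean $h-\epsilon/4-h^2/\epsilon\le0$, and $|\xi_l|\le3/\epsilon$.

A skewed comb has $\sum_l\xi_l>3\epsilon r/4-1/\epsilon\ge\epsilon r/2$. By Azuma's inequality, this has probability at most $e^{-\epsilon^4r/72}$. Conditioning on at least $r/2$ right teeth at most doubles the probability.

Draw $8^r$ combs from the conditioned law. By Hoeffding's inequality, the skewed fraction exceeds its mean by more than $2^{-r/2}$ with probability at most $\exp(-2\cdot4^r)$. A union bound over the $2^{2^r}$ sets $\Delta$ completes the proof. ∎

## E Proof of Lemma 7

Fix $i$, and condition on the combs of stages greater than $i$. This fixes $J_i$, so teeth of stage $i$ can be viewed as points of $\Sigma$. Entropies are in nats.

Give each pair consisting of a plan $\pi$ and a live atom $(j,a,v)$ with $j\ge i$ the mass $\Pr(\pi)c(v)$. The total mass is at most $q$. If it is at most $\delta$, any rule works. Otherwise, normalize it to a probability measure $P$. It suffices to achieve error probability $\delta/q=2\gamma$ under $P$.

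We extend $P$ with independent randomness. List the stage-$i$ combs in uniformly random order as $\omega_1,\dots,\omega_M$, and let $m^*$ be the position of the special comb. Choose a uniform tooth $z_m$ of each $\omega_m$. The pairs $(\omega_m,z_m)$ are exchangeable, jointly with the atom.

Write $\Pr$ for the law of these variables when the plan is uniform. For every event $\mathcal E$ determined by the $\omega_m$, the $z_m$ and $m^*$, liveness gives
$$P(\mathcal E,\ v\preceq u)\le B\,c(u)\Pr(\mathcal E)\qquad\text{for every node }u.\tag{4}$$
We repeatedly use the following consequence of (2): for fixed $Z$, the capacities of the pairs $(\zeta,u)$ with $u\in C(A_{Z,\zeta})$ sum to at most $1$.

### Step 1: A cut node predicts a fresh tooth

For $Y\subseteq[M]$, put $z_Y=\{z_m:m\in Y\}$. Let $O_m=(z_l,a(z_l))_{l\le m}$ and $u_0=\langle z_{[t]}\rangle$.

Take $Y=\{1,\dots,k-1,t+1\}$. There are $k-1$ further disjoint $k$-subsets of $[t]\setminus Y$, and their cut nodes are at or above $u_0$. At most one of these $k$ cut nodes is strictly lowest. By exchangeability, $\langle z_Y\rangle$ is strictly below $u_0$ with probability at most $1/k$.

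Let $\mathcal L$ be the set of assignments $\zeta$ on $z_Y$ for which $C(A_{z_Y,\zeta})$ meets the path from the root to $v$. By (4), $\mathbb E|\mathcal L|\le B$.

Call $m\in Y$ *ambiguous* if $z_m$ occurs only once among the teeth indexed by $Y$, and flipping its bit in $a|_{z_Y}$ gives a member of $\mathcal L$. At most $|\mathcal L|$ indices are ambiguous. So $t+1$ is ambiguous with probability at most $B/k$.

Outside these two events, $a(z_{t+1})$ can be recovered from $(u_0,O_t,z_{t+1})$. Either the tooth repeats an earlier one, or exactly one value of its bit gives a cut that meets the path to $u_0$. Binary entropy at $p$ is at most $2\sqrt p$. Fano's inequality and exchangeability therefore give, for every $m>t$,
$$\mathsf H(a(z_m)\mid u_0,O_t,z_m)\le2\sqrt{(B+1)/k}\le\epsilon/2.\tag{5}$$

### Step 2: The type of the node suffices

Let $P_0$ be defined like $P$, but using all atoms with $j\ge i$, live or not. Then $P\le(q/\delta)P_0\le BP_0$. Let $\Theta$ comprise the element $e=(\pi,j,a)$, the ordering, and the chosen teeth.

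If $u\in C(A_{z_{[t]},a|_{z_{[t]}}})$, no proper ancestor of $u$ is saturated by $\{e\}$. So the atoms of $e$ at or below $u$ weigh exactly $g_u(\{e\})$. It follows that
$$P_0(\Theta,\ u_0=u)\ \propto\ \Pr(\pi,\text{ordering},\text{teeth})\cdot g_u(\{e\})\cdot\mathbf 1\big[u\in C(A_{z_{[t]},a|_{z_{[t]}}})\big].$$
The indicator depends on $\Theta$ only through $O_t$. Also, $g_u(\{e\})$ equals $F_{\tau(u)}(\{e\})$ times a factor depending only on $u$. Hence $u_0$ and $\Theta$ are independent under $P_0$, given $(O_t,\tau(u_0))$.

Conditional mutual information is at most the divergence from any conditionally independent law. Thus
$$I_P(u_0;\Theta\mid O_t,\tau(u_0))\le\mathrm{KL}(P\,\|\,P_0)\le\ln B.$$
By the chain rule, there is $t'\in\{t,\dots,M-1\}$ such that $X=(\tau(u_0),O_{t'})$ satisfies
$$I_P\big(u_0;\,z_{t'+1},a(z_{t'+1})\mid X\big)\le(\ln B)/t\le\epsilon/2.$$
With (5), this gives $\mathsf H(a(z_{t'+1})\mid X,z_{t'+1})\le\epsilon$.

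Let $h_X(y)$ be the likelier value of this bit given $X$ and $z_{t'+1}=y$, chosen arbitrarily where undefined. Its error probability is at most the conditional entropy. Writing $\omega=\omega_{t'+1}$, we obtain
$$\mathbb E\,\#\{\text{teeth }y\text{ of }\omega:a(y)\ne h_X(y)\}\le\epsilon r,\qquad\mathsf H(X)\le\ln K+(r+1)M.\tag{6}$$

### Step 3: The left teeth and their cut node predict the right teeth

Let $p$ be the cut node of all teeth of $\omega_1,\dots,\omega_{t'}$, and let $w$ be the cut node of the left teeth of $\omega$. Define
$$R=\big((\omega_m,z_m,a|_{\omega_m})_{m\le t'},\ p\big),\qquad\Gamma=\big(\omega,\ a|_{\text{left}(\omega)},\ w\big).$$
The variable $X$ is a function of $R$. The cut nodes of the left teeth of $\omega_1,\dots,\omega_{t'}$ are at or above $p$. By exchangeability, $p\preceq w$ fails with probability at most $1/(t'+1)\le\epsilon$.

Call values of $R$ and $\Gamma$ *typical* if, respectively,
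$$P(R)\ge\epsilon\,c(p)\Pr\big((\omega_m,z_m)_{m\le t'}\big),\qquad P(\Gamma)\ge\epsilon\,c(w)/|\Omega|.$$
Each variable is atypical with probability at most $\epsilon$, because the right sides sum to at most $\epsilon$. For typical values, (4) gives
$$P(\omega,R)\le\frac B\epsilon\cdot\frac{P(R)}{|\Omega|},\qquad P(\Gamma)\ge\frac\epsilon B\cdot\frac{P(\mathcal B_w)}{|\Omega|},\tag{7}$$
where, for a fixed node $u$, $\mathcal B_u$ is the event $\{p\preceq u\}$.

Draw two outcomes independently given $\Gamma$, and mark the second with primes. If $\Gamma$ and $R'$ are typical and $p'\preceq w$, then (7) gives
$$P(R'\mid\Gamma)\le\frac{P(\omega,R')}{P(\Gamma)}\le(B/\epsilon)^2\,P(R'\mid\mathcal B_w).\tag{8}$$

The node $w$ depends on $\omega$. To remove this dependence, we maximize over the whole path. For a value $\chi$ of $X$, put
$$Q_p(\chi)=\max_{u\succeq p}P(X=\chi\mid\mathcal B_u).$$
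The topmost nodes $u$ at which this conditional probability is at least $\theta$ give disjoint events $\mathcal B_u$. Hence $P(Q_p(\chi)\ge\theta)\le P(X=\chi)/\theta$, which is Doob's maximal inequality. Integrating $\min(1,P(X=\chi)/\theta)$ over $\theta\in(0,1]$ and summing over $\chi$ yields
$$\mathbb E\sum_\chi Q_p(\chi)\le1+\mathsf H(X).\tag{9}$$

Let $\Delta(\chi,\chi')=\{y:h_\chi(y)\ne h_{\chi'}(y)\}$. Let $\mathcal F$ be the event that $\Gamma,R,R'$ are typical, that $p,p'\preceq w$, and that $\omega$ is $\Delta(X,X')$-skewed. Using (8), and then (7) with Lemma 5,
$$\begin{aligned}P(\mathcal F)&\le(B/\epsilon)^2\sum_{\omega,\ R\text{ typical}}P(\omega,R)\sum_\chi Q_p(\chi)\,\mathbf 1[\omega\text{ is }\Delta(X,\chi)\text{-skewed}]\\&\le(B/\epsilon)^3\,\sigma\sum_RP(R)\sum_\chi Q_p(\chi).\end{aligned}$$
By (9), (6) and (1), this is at most $\epsilon$. Adding the five excluded events, $\omega$ is $\Delta(X,X')$-skewed with probability at most $6\epsilon$.

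Suppose it is not skewed. The assignments $a$ and $a'$ agree on the left teeth, so each left tooth in $\Delta(X,X')$ is an error of $h_X$ or $h_{X'}$. Each right tooth on which $a$ and $a'$ differ is either such an error or lies in $\Delta(X,X')$. The number of these right teeth is therefore at most $\epsilon r$ plus the total number of errors of $h_X$ and $h_{X'}$ on $\omega$.

By (6), the expected number of disagreements is at most $(6+1+2)\epsilon r$. There are at least $r/2$ right teeth. Fixing the best value of $a'$ for each $\Gamma$ gives a rule that predicts a uniform right tooth from $\Gamma$ with error at most $18\epsilon$. By exchangeability, the rule has the same error on $\omega_1$.

### Step 4: Transfer to the special comb

Let $\Xi$ consist of the ordered list $\omega_1,\dots,\omega_M$, the bits of $a$ on all their teeth, and the cut node $u$ of all their teeth. Put $\kappa(\Xi)=|\Omega|^{-M}c(u)$. These numbers sum to at most $1$.

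The event $P(\Xi)<\gamma\kappa(\Xi)$ has probability at most $\gamma$. It is invariant under reordering the combs, so it is independent of $m^*$. Outside this event, (4) gives
$$P(\Xi\mid m^*=1)\le B\kappa(\Xi)\le(B/\gamma)P(\Xi).$$
The fraction of right teeth of $\omega_1$ that the rule mispredicts is a function of $\Xi$. So the error on the special comb is at most
$$\gamma+(B/\gamma)\cdot18\epsilon=2\gamma.$$

Finally, the left teeth of the special comb lie in $T_0$. The input of the rule is therefore determined by $(\pi,s_i,a|_{T_0},\langle T_0\rangle)$, as required. ∎
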